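# Pseudo-likelihood in Gaussian copula models: Sharp efficiency bounds and worst-case rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how inefficient the pseudo-likelihood estimator can be in smoothly parametrized Gaussian copula models with unknown margins. At a correlation matrix with condition number $c$, every consistent root of the pseudo-score equations has asymptotic relative efficiency at least $16c(c+1)^2/(c^2+6c+1)^2$, whatever the dimension and the correlation structure. For every rational $c>1$, some model attains this bound. In the Toeplitz model of any dimension $p\ge4$, the efficiency can be of order $1/c$ for all parameters at once, so its infimum is zero. The rate of convergence can be lost too. In a fixed linear correlation model, with pairwise correlations bounded away from $\pm1$, the estimator converges uniformly at rate $(\log\log n)^{-1/2}$. A five-dimensional banded Toeplitz model shows that this rate cannot be improved in general. In every linear model, a one-step estimator with a shrunken pilot is both efficient and uniformly $\sqrt n$-consistent.

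## 1. Introduction

Consider $n$ independent copies of a $p$-variate random vector with unknown, absolutely continuous margins and a Gaussian copula. The correlation matrix $R(\theta)$ of the copula depends on a parameter $\theta\in\mathbb R^k$. The usual estimator of $\theta$ is the pseudo-likelihood estimator (PLE) of Genest, Ghoudi and Rivest (1995), which maximizes the copula likelihood evaluated at the rescaled ranks.

The PLE is semiparametrically efficient if the correlation matrix is unrestricted [Klaassen and Wellner (1997)], but not in copula models at large [Genest and Werker (2002)]. Hoff, Niu and Wellner (2014) found a structured Gaussian model in which it is mildly inefficient. Segers, van den Akker and Werker (2014), henceforth SAW, constructed an efficient rank-based estimator and characterized the Gaussian models in which the PLE is efficient. By a numerical search in the four-dimensional Toeplitz model, they also located a point where its efficiency is 18.3%. To our knowledge, it has remained open how much further the efficiency can fall, and under what conditions it is guaranteed to be high.

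We answer both questions. Let
$$K(x)=\frac{(1+x)^2}{4x},\qquad x\ge1,$$
be the Kantorovich function. If $R(\theta)$ has condition number $c$, the efficiency of a consistent PLE is at least $1/K(K(c))$. No better bound in terms of $c$ alone exists. The bound equals 99.7% at $c=2$ and 74.7% at $c=10$, and it behaves like $16/c$ for large $c$. The Toeplitz model attains the order $1/c$ in every dimension $p\ge4$.

Since the efficiency can vanish near singular matrices, we next ask for the uniform rate of convergence. Fix a linear model, keep the pairwise correlations away from $\pm1$, and let $\lambda$ be the smallest eigenvalue of $R(\theta)$. The error of the PLE is then at most of order
$$(n\lambda+\log\log n)^{-1/2}.$$
A banded Toeplitz model attains this order, with a normal limit. The iterated logarithm is the noise created by ranking, which acts as a ridge penalty. The slow rate is due to the estimator: a version of the SAW estimator has uniform rate $n^{-1/2}$ in every linear model.

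Several ingredients come from earlier work. Kantorovich inequalities are the classical tool for comparing ordinary with generalized least squares [Bloomfield and Watson (1975)]. Klaassen and Susyanto (2015) obtain efficient estimators in submodels, including Gaussian copula ones, from efficient unrestricted estimators. Our expansion of the normal scores matrix uses a conditioning argument of Hoff, Niu and Wellner (2014). Zhao (2026) has essentially the same expansion, and shows that ranking shrinks a fixed correlation by a relative amount $\log\log n/n$. Here we follow its effect on the PLE along nearly singular sequences.

Section 2 represents the PLE as a least squares estimator. Section 3 gives the efficiency bound and Section 4 the uniform rates. Section 5 treats the two Toeplitz examples, and Section 6 concludes. Complete proofs are in the Appendices.

## 2. Normal scores and asymptotic variances

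This section expresses the variance of the PLE and the information bound through a single operator.

### 2.1. Assumptions and notation

The following is assumed throughout.

**Assumption 2.1.** The set $\Theta\subset\mathbb R^k$ is open. The map $\theta\mapsto R(\theta)$ into the positive definite $p\times p$ correlation matrices is injective and continuously differentiable, with linearly independent partial derivatives $\dot R_1,\dots,\dot R_k$.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\circ$ for the Hadamard product and $\operatorname{dg}X$ for the diagonal part of $X$. The smallest eigenvalue and the condition number of $R$ are $\lambda(R)$ and $c(R)$. The letter $D$ always denotes a diagonal matrix, and $C$ a constant that may change between occurrences.

For positive definite $R$, equip the space $\operatorname{Sym}(p)$ of symmetric matrices with
$$\langle X,Y\rangle_R=\tfrac12\operatorname{tr}(R^{-1}XR^{-1}Y).$$
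This is unchanged when the same congruence is applied to $R$, $X$ and $Y$. Since $\|X\|_R=2^{-1/2}|R^{-1/2}XR^{-1/2}|$, the inequality $R\le\gamma\tilde R$ implies $\|X\|_{\tilde R}\le\gamma\|X\|_R$. For a correlation matrix $R$, the same formula gives
$$|X|\le2p\|X\|_R,\qquad \|X\|_R\le\frac{|X|}{\lambda(R)},\qquad \|DR+RD\|_R\le\sqrt{\frac{2p}{\lambda(R)}}\,|D|.\tag{2.1}$$

Let $\mathcal H\subset\operatorname{Sym}(p)$ consist of the matrices with zero diagonal, and put $\mathcal D_R=\{DR+RD: D\text{ diagonal}\}$. These subspaces are complementary. The projection on $\mathcal H$ along $\mathcal D_R$ is
$$N_RX=X-\tfrac12\{(\operatorname{dg}X)R+R\operatorname{dg}X\}.$$
Define $\dot R:\mathbb R^k\to\mathcal H$ by $\dot Rh=\sum_m h_m\dot R_m$. Its range is $\mathcal L$, and $\Pi_R$ is the orthogonal projection on $\mathcal L$. A dagger denotes an adjoint.

We use two results of SAW [equation (2.4) and Proposition 2.8]. At $R=R(\theta)$, the information matrices with known and with unknown margins satisfy
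$$h'I(\theta)h=\|\dot Rh\|_R^2,\qquad h'I^*(\theta)h=\min_D\|\dot Rh+DR+RD\|_R^2.\tag{2.2}$$
The efficient score at a latent Gaussian vector $z$ has components $\langle\dot R_m^*,zz'\rangle_R$, where $\dot R_m^*$ is the component of $\dot R_m$ orthogonal to $\mathcal D_R$.

### 2.2. The normal scores matrix

Let $Z$ be the latent $n\times p$ matrix with independent $N_p(0,R)$ rows. Let $\hat Z_{ij}$ be $\Phi^{-1}$ evaluated at the rank of $Z_{ij}$ within its column, divided by $n+1$. Put
$$\hat R_n=\hat Z'\hat Z/n,\qquad \Sigma_n=Z'Z/n,\qquad D_n=\tfrac12(I_p-\operatorname{dg}\Sigma_n),$$
and write $\Delta=\hat Z-Z$ and $a_n=\log\log n$. The PLE minimizes
$$\log\det R(\theta)+\operatorname{tr}\{R(\theta)^{-1}\hat R_n\},\tag{2.3}$$
and the pseudo-score equations are $\langle\dot R_m(\theta),\hat R_n-R(\theta)\rangle_{R(\theta)}=0$ for $m=1,\dots,k$.

**Lemma 2.2.** *Fix $p$, and let the positive definite correlation matrix $R$ depend arbitrarily on $n$. Then*
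$$\hat R_n=\Sigma_n+D_nR+RD_n+R^{1/2}F_n+F_n'R^{1/2}+\Delta'\Delta/n,\tag{2.4}$$
*where $\|\Sigma_n-R\|_R$ and $|D_n|$ are $O_P(n^{-1/2})$, $|F_n|=O_P(n^{-1}\log n)$ and $|\Delta'\Delta|=O_P(a_n)$. If $\max_{j\ne l}|R_{jl}|\le\bar r$ for a constant $\bar r<1$, then also*
$$\Delta'\Delta=a_nI_p+O_P(1).\tag{2.5}$$

### 2.3. Ordinary and generalized least squares

Regard $N_R$ as a map onto $\mathcal H$, and set $\Gamma_R=N_RN_R^\dagger$.

**Proposition 2.3.** *Fix $\theta$ and let $R=R(\theta)$. Every consistent root $\hat\theta_n$ of the pseudo-score equations satisfies $\sqrt n(\hat\theta_n-\theta)\to_d N_k(0,V(\theta))$, and*
$$I=\dot R^\dagger\dot R,\qquad I^*=\dot R^\dagger\Gamma_R^{-1}\dot R,\qquad V=I^{-1}\dot R^\dagger\Gamma_R\dot R\,I^{-1}.\tag{2.6}$$

So the PLE behaves as ordinary least squares with error covariance $\Gamma_R$, and an efficient estimator as generalized least squares. For $a\ne0$, the efficiency of the PLE for $a'\theta$ is
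$$\operatorname{eff}_a(\theta)=\frac{a'I^*(\theta)^{-1}a}{a'V(\theta)a}.$$

## 3. A sharp efficiency bound

We first optimize over all models passing through a given matrix $R$. Define $\kappa(R)$ as the largest eigenvalue of the $p\times p$ matrix
$$\tfrac12(R\circ R)(I_p+R\circ R^{-1}).$$

**Proposition 3.1.** *With $R=R(\theta)$, we have $\kappa(R)\ge1$ and, for all $a\ne0$,*
$$\operatorname{eff}_a(\theta)\ge\frac1{K(\kappa(R))},\qquad I^*(\theta)\ge\frac{I(\theta)}{\kappa(R)}.$$
*If $p\ge4$, then for every $R$ each bound is attained by a one-parameter model through $R$.*

We then optimize over $R$ and $p$.

**Theorem 3.2.** *Every positive definite correlation matrix satisfies $\kappa(R)\le K(c(R))$. Hence, under Assumption 2.1 and with $c=c(R(\theta))$,*
$$\operatorname{eff}_a(\theta)\ge\frac1{K(K(c))}=\frac{16c(c+1)^2}{(c^2+6c+1)^2},\qquad I^*(\theta)\ge\frac{4c}{(c+1)^2}I(\theta).\tag{3.1}$$
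*For every rational $c>1$, each bound is attained by a one-parameter model in some dimension.*

*Outline of the proof.* The spectrum of $\Gamma_R$ lies in $[1,\kappa(R)]$, and the Kantorovich inequality gives Proposition 3.1. Next, $R\circ R$ and $\frac12(I_p+R\circ R^{-1})$ turn out to be compressions of one operator and of its inverse. The eigenvalues of that operator are harmonic means of eigenvalues of $R$, so the inequality applies a second time. See Appendix B. □

**Remark 3.3.** Styan (1973) proved that $R\circ R\ge2(I_p+R\circ R^{-1})^{-1}$. The first assertion of Theorem 3.2 is a sharp converse. For other matrix inequalities of Kantorovich type, see Liu and Neudecker (1996).

**Remark 3.4.** By (3.1), an efficiency of 20% requires $c>69$ in any model. The Toeplitz matrix in Example 5.2 of SAW has $c\approx234$, where the bound is about 6.6%.

## 4. Uniform rates in linear models

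A model is *linear* if $R(\theta)=I_p+\sum_m\theta_m\dot R_m$ for fixed $\dot R_m\in\mathcal H$, and $\Theta$ contains every $\theta$ for which this matrix is positive definite. Exchangeable, Toeplitz and banded models are linear. We express uniformity by letting the true parameter $\theta_n$ vary with $n$ in a fixed model.

### 4.1. The pseudo-likelihood estimator

**Theorem 4.1.** *Fix a linear model and $\bar r<1$. Suppose that $\max_{j\ne l}|R_{jl}(\theta_n)|\le\bar r$. With probability tending to one, (2.3) has a global minimizer. Any such minimizer satisfies*
$$\hat\theta_n^{\rm PLE}-\theta_n=O_P\big(\{n\lambda(R(\theta_n))+\log\log n\}^{-1/2}\big).$$

*Outline of the proof.* By (2.5), the matrix $\hat R_n$ is close, in relative terms, to the shrunken matrix $\{nR(\theta_n)+a_nI_p\}/(n+a_n)$. That matrix belongs to the model, and we linearize the PLE there. See Appendix C. □

Some restriction on the correlations is needed. If $p=2$ and $\theta_n\to1$ fast enough, the two columns have identical ranks with probability tending to one, and (2.3) is unbounded below.

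### 4.2. The one-step estimator

Given a pilot $\tilde\theta_n$, the SAW update, without discretization, is
$$\hat\theta_n^{\rm OSE}=\tilde\theta_n+I^*(\tilde\theta_n)^{-1}\big(\langle\dot R_m^*(\tilde\theta_n),\hat R_n\rangle_{R(\tilde\theta_n)}\big)_{m=1}^k.\tag{4.1}$$
As pilot we take a shrunken, unweighted least squares fit,
$$R(\tilde\theta_n)=I_p+(1-n^{-1/3})\,\Pi_{I_p}\hat R_n.\tag{4.2}$$
If this matrix is not positive definite, put $\hat\theta_n^{\rm OSE}=0$.

**Proposition 4.2.** *In a fixed linear model, the estimator (4.1)–(4.2) is semiparametrically efficient at every $\theta$. Moreover, $\hat\theta_n^{\rm OSE}-\theta_n=O_P(n^{-1/2})$ along every sequence $\theta_n\in\Theta$.*

## 5. Examples

Both examples are built from $T(\omega)=(\cos((j-l)\omega))_{j,l=1}^p$, the correlation matrix of a random sinusoid. It has rank two for $0<\omega<\pi$.

### 5.1. The Toeplitz model

Here $R_{jl}(\theta)=\theta_{|j-l|}$ for $j\ne l$, and $k=p-1$. Adding white noise to a sinusoid gives
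$$R(\theta^\varepsilon)=(1-\varepsilon)T(\omega)+\varepsilon I_p,$$
whose condition number is of order $1/\varepsilon$.

**Theorem 5.1.** *Let $p\ge4$. For all but finitely many $\omega\in(0,\pi)$, the following holds as $\varepsilon\downarrow0$. We have $I^*(\theta^\varepsilon)^{-1}=O(\varepsilon)$, whereas every diagonal entry of $V(\theta^\varepsilon)$ has a finite positive limit. The efficiency of the PLE for each of $\theta_1,\dots,\theta_{p-1}$ is of exact order $\varepsilon$.*

The condition $p\ge4$ is necessary, as the PLE is efficient for $p\le3$ [SAW, Examples 5.1 and 5.2].

### 5.2. A banded Toeplitz model

Now take $p=5$ and require the lag-four correlation to vanish. This is a linear model with parameters $\theta_1,\theta_2,\theta_3$.

**Theorem 5.2.** *In this model, let $0\le\lambda_n\to0$. There are parameters $\theta_n$ such that, for large $n$, $\lambda(R(\theta_n))\ge\lambda_n$ and $\max_h|\theta_{n,h}|\le2/3$, and such that any global minimizer of (2.3) satisfies*
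$$\sqrt{n\lambda_n+\log\log n}\,\big(\hat\theta_n^{\rm PLE}-\theta_n\big)\to_d\xi\,\Big(\cos\frac{h\pi}8-\cos\frac{3h\pi}8\Big)_{h=1}^3,$$
*where $\xi$ is a centered normal variable with positive variance.*

Thus Theorem 4.1 is sharp for every vanishing lower bound on the smallest eigenvalue. Taking $\lambda_n=0$ gives a central limit theorem with norming $\sqrt{\log\log n}$.

*Outline of the proof.* The true matrix is close to a mixture of two sinusoids, each with zero lag-four correlation. Near this mixture, the constraint ties the ratio of the two weights to the ratio of two small frequency shifts. Standardizing the margins perturbs the apparent frequencies by $O_P(n^{-1/2})$. The PLE accommodates this by a much larger change in the weights. See Appendix D. □

## 6. Conclusion and extensions

The condition number controls the efficiency of the PLE, uniformly over dimensions and correlation structures, and (3.1) is the best bound of this kind. Without such control, the PLE can have arbitrarily small efficiency in the Toeplitz model and no polynomial uniform rate in a banded Toeplitz model. In linear models, one update from the pilot (4.2) avoids both losses.

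We have not determined the best constant in (3.1) when $p$ is prescribed along with $c$. Nor have we determined the uniform rate of the PLE in the full Toeplitz model or in nonlinear models.

## Appendix A: Proofs for Section 2

**Proof of Lemma 2.2.** Write $Z_j$, $\hat Z_j$ and $\Delta_j$ for the columns.

*Part A: the diagonal of $\Delta'\Delta$.* The empirical quantile function $\mathbb F_n^{-1}$ of a standard normal sample satisfies
$$n\int_0^1(\mathbb F_n^{-1}-\Phi^{-1})^2=a_n+O_P(1)$$
[del Barrio, Giné and Utzet (2005); see Berthet and Fort (2020), display (1) and Remark 2]. Let $q_n$ equal $\Phi^{-1}(i/(n+1))$ on $((i-1)/n,i/n]$, so that $|\Delta_j|^2=n\int(\mathbb F_n^{-1}-q_n)^2$.

On $(0,2/3]$ we have $(\Phi^{-1})'(u)\le C/\{u\sqrt{\log(1/u)}\}$. For $i\le(n+1)/2$, the $i$th interval therefore contributes at most $C/\{i^2\log(n/i)\}$ to $n\int(q_n-\Phi^{-1})^2$. By symmetry, the total is $O(1/\log n)$. The triangle inequality gives
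$$|\Delta_j|^2=a_n+O_P(1),\tag{A.1}$$
a fact going back to de Wet and Venter (1972). Hence $|\Delta'\Delta|=O_P(a_n)$.

*Part B: the expansion.* Write $Z=GR^{1/2}$, where $G$ has independent standard normal entries. The law of $\|\Sigma_n-R\|_R$ does not depend on $R$, which gives the bounds on $\Sigma_n$ and $D_n$.

Let $u_j$ be the $j$th column of $R^{1/2}$. It is a unit vector, and $Z_j=Gu_j$. Then
$$G'\Delta_j=u_jZ_j'\Delta_j+(I_p-u_ju_j')G'\Delta_j.$$
Given $Z_j$, the last term is centered normal with covariance $|\Delta_j|^2(I_p-u_ju_j')$, so it is $O_P(\sqrt{a_n})$. Comparing a sum with an integral gives $|\hat Z_j|^2=n+O(\log n)$. Thus
$$Z_j'\Delta_j=\tfrac12\big(|\hat Z_j|^2-|Z_j|^2-|\Delta_j|^2\big)=n(D_n)_{jj}+O_P(\log n).$$
It follows that $G'\Delta/n=R^{1/2}D_n+F_n$ with $F_n$ as claimed. Expanding $(Z+\Delta)'(Z+\Delta)$ yields (2.4).

*Part C: the off-diagonal entries.* Condition on the first row of $Z$, and put $u=\Phi(Z_{1j})$ and $U=\Phi(\hat Z_{1j})$. Then $(n+1)U-1$ is binomial with parameters $n-1$ and $u$. Conditionally,
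$$\mathrm EU=\frac{1+(n-1)u}{n+1},\qquad \mathrm EU^{-1}\le\frac{n+1}{nu}.$$
Since $\log^2x\le x-2+1/x$, we get $\mathrm E\log^2(U/u)\le1/(nu)$. The same holds with $1-U$ and $1-u$. Using $(\Phi^{-1})'(x)\le C/\{x(1-x)\}$ and Mills' ratio, we obtain
$$n\,\mathrm E[\Delta_{1j}^2\mid\text{first row}]\le\frac C{u(1-u)}\le C(1+|Z_{1j}|)e^{Z_{1j}^2/2}.$$
For $j\ne l$, exchangeability of the rows and the conditional Cauchy–Schwarz inequality give
$$\mathrm E|\Delta_j'\Delta_l|\le C\,\mathrm E\Big[(1+|Z_{1j}|+|Z_{1l}|)\,e^{(Z_{1j}^2+Z_{1l}^2)/4}\Big].$$
The right side is bounded, because $Z_{1j}^2+Z_{1l}^2$ is stochastically smaller than $(1+\bar r)\chi_2^2$ and $(1+\bar r)/4<1/2$. With (A.1), this proves (2.5). □

**Proof of Proposition 2.3.** Let $W$ be standard Gaussian in $(\operatorname{Sym}(p),\langle\cdot,\cdot\rangle_{I_p})$. By (2.4) and the central limit theorem,
$$\sqrt n(\hat R_n-R)=N_R\{\sqrt n(\Sigma_n-R)\}+o_P(1)\to_dN_R(R^{1/2}WR^{1/2}).$$
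The matrix $R^{1/2}WR^{1/2}$ is standard Gaussian for $\langle\cdot,\cdot\rangle_R$, so the limit has covariance $\Gamma_R$. By consistency and Assumption 2.1, the pseudo-score equations become
$$\{I+o_P(1)\}(\hat\theta_n-\theta)=\{\dot R^\dagger+o_P(1)\}(\hat R_n-R).$$
This gives the formula for $V$, and also
$$\sqrt n\{R(\hat\theta_n)-R\}\to_d\Pi_RN_R(R^{1/2}WR^{1/2}).\tag{A.2}$$
For $B\in\mathcal H$, the minimum-norm formula gives
$$\langle B,\Gamma_R^{-1}B\rangle_R=\min_{N_RX=B}\|X\|_R^2=\min_D\|B+DR+RD\|_R^2.\tag{A.3}$$
The other two formulas now follow from (2.2). □

## Appendix B: Proofs for Section 3

We use the matrix Kantorovich inequality [Marshall and Olkin (1990)]. If $A$ is self-adjoint with spectrum in $[m,M]\subset(0,\infty)$ and $U$ is a linear isometry, then
$$U^\dagger A^{-1}U\le K(M/m)\,(U^\dagger AU)^{-1}.\tag{B.1}$$
Indeed, $x^{-1}\le(M+m-x)/(Mm)\le K(M/m)x^{-1}$ on $[m,M]$. Apply the first inequality to $A$ and the second to $U^\dagger AU$.

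**Proof of Proposition 3.1.** Taking $D=0$ in (A.3) shows that $\Gamma_R\ge\mathrm{Id}$. The largest eigenvalue of $\Gamma_R$ is $\|N_R\|^2$. This equals $\|\mathrm{Id}-N_R\|^2$, since an idempotent operator other than $0$ and $\mathrm{Id}$ on a Hilbert space has the same norm as its complement [see Szyld (2006)].

If $X$ has diagonal $d\in\mathbb R^p$, direct calculation gives
$$\|(\mathrm{Id}-N_R)X\|_R^2=\tfrac14d'(I_p+R\circ R^{-1})d.$$
With $e_j$ the coordinate vectors, $X_{jj}=\langle X,2Re_je_j'R\rangle_R$. The matrices $2Re_je_j'R$ have Gram matrix $2R\circ R$. So the minimum of $\|X\|_R^2$ given $d$ is $\frac12d'(R\circ R)^{-1}d$. Maximizing the ratio over $d$ shows that the largest eigenvalue of $\Gamma_R$ is $\kappa=\kappa(R)$.

By (2.6), $I^*\ge I/\kappa$. Applying (B.1) with $A=\Gamma_R$ and $U=\dot RI^{-1/2}$ gives $I^*\le K(\kappa)V^{-1}$, that is, $V\le K(\kappa)(I^*)^{-1}$.

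For sharpness, we may assume $\kappa>1$. Consider the models $R+\theta B$, with $B\in\mathcal H$ and $\theta$ near zero. A unit eigenvector $B_\kappa$ for the eigenvalue $\kappa$ gives $I^*=I/\kappa$ at $\theta=0$. If $p\ge4$, then $\dim\mathcal H>p=\dim\mathcal D_R$, so some unit vector $B_1\in\mathcal H$ is orthogonal to $\mathcal D_R$. By (A.3) and $\Gamma_R\ge\mathrm{Id}$, it is an eigenvector with eigenvalue one. For $B=(B_1+B_\kappa)/\sqrt2$, we find $V=(1+\kappa)/2$ and $I^*=(1+1/\kappa)/2$, whose product is $K(\kappa)$. □

**Proof of Theorem 3.2.** On $\operatorname{Sym}(p)$ with the Frobenius inner product, define
$$\mathcal AX=\tfrac12(RX+XR),\qquad\mathcal GX=RXR.$$
If $R$ has eigenvalues $\mu_i$, these operators are simultaneously diagonal, with eigenvalues $(\mu_i+\mu_j)/2$ and $\mu_i\mu_j$. The eigenvalues of $\mathcal B=\mathcal G\mathcal A^{-1}$ are therefore harmonic means, and lie in $[\min\mu_i,\max\mu_i]$.

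For $d\in\mathbb R^p$, put $D=\operatorname{diag}(d)$ and $Ud=\mathcal A^{1/2}D$. As $R$ has unit diagonal, $|Ud|^2=\operatorname{tr}(DRD)=|d|^2$, so $U$ is an isometry. Moreover,
$$d'U^\dagger\mathcal BUd=\operatorname{tr}(DRDR)=d'(R\circ R)d,$$
$$d'U^\dagger\mathcal B^{-1}Ud=\operatorname{tr}\big[\{R^{-1}(\mathcal AD)\}^2\big]=\tfrac12d'(I_p+R\circ R^{-1})d.$$
By (B.1), $\frac12(I_p+R\circ R^{-1})\le K(c)(R\circ R)^{-1}$, which is $\kappa(R)\le K(c)$. Since $K$ is increasing, (3.1) follows.

Let $c>1$ be rational, and choose $p\ge4$ such that $p/(c+1)$ is an integer. A real symmetric matrix with given eigenvalues can be chosen to have constant diagonal [Horn (1954)]. So there is an orthogonal projection $P$ with all diagonal entries equal to $1/(c+1)$. The matrix
$$R=\frac{c+1}{2c}\{I_p+(c-1)P\}$$
is a correlation matrix with condition number $c$. Each row of $R\circ R^{-1}$ sums to one. Each row of $R\circ R$ sums to
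$$(R^2)_{jj}=\Big(\frac{c+1}{2c}\Big)^2\Big(1+\frac{c^2-1}{c+1}\Big)=K(c).$$
Hence $\kappa(R)=K(c)$, and Proposition 3.1 supplies the extremal models. □

## Appendix C: Proofs for Section 4

**Lemma C.1.** *There are $\rho_0>0$ and $C$, depending only on $p$, with the following property. Let $R_*$ belong to a linear model, and suppose that $\rho=\|\hat R_n-R_*\|_{R_*}\le\rho_0$. Then (2.3) attains its minimum, and every minimizing matrix $\bar R$ satisfies*
$$\|\bar R-R_*-\Pi_{R_*}(\hat R_n-R_*)\|_{R_*}\le C\rho^2.$$

**Proof.** After a congruence, $R_*=I_p$ and the model is the positive definite part of $I_p+\mathcal L$, for some subspace $\mathcal L$. For small $\rho$, the matrix $\hat R_n$ is positive definite. Up to a constant, the objective at $R$ is $\sum_i(\mu_i-1-\log\mu_i)$, where the $\mu_i$ are the eigenvalues of $\hat R_n^{1/2}R^{-1}\hat R_n^{1/2}$. Its sublevel sets are compact subsets of the positive definite cone, so the minimum is attained.

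The value at $I_p$ is $O(\rho^2)$. At a minimizer, therefore, $\mu_i=1+O(\rho)$ and $\bar R=I_p+O(\rho)$. The first-order condition $\Pi_{I_p}\{\bar R^{-1}(\hat R_n-\bar R)\bar R^{-1}\}=0$ gives $\Pi_{I_p}(\hat R_n-\bar R)=O(\rho^2)$. As $\bar R-I_p\in\mathcal L$, the claim follows. □

**Proof of Theorem 4.1.** Write $R=R(\theta_n)$ and
$$\alpha=\frac{a_n}n,\qquad R_*=\frac{R+\alpha I_p}{1+\alpha},\qquad\delta^2=\lambda(R)+\alpha,\qquad\eta=\frac1{\sqrt n\,\delta}.$$
Then $R_*$ belongs to the model, $R\le(1+\alpha)R_*$, $|R-R_*|=O(\alpha)$ and $\lambda(R_*)=\delta^2/(1+\alpha)$. Also $\eta\to0$ and $n^{-1/2}=O(\eta)$.

By (2.4), the matrix $\hat R_n-R_*$ is the sum of the terms below. The bounds follow from Lemma 2.2, (2.1) and the boundedness of $R_*^{-1/2}R^{1/2}$.

| Term | Norm at $R_*$ |
|---|---|
| $D_nR_*+R_*D_n$ | $O_P(\eta)$ |
| $\Sigma_n-R$ | $O_P(n^{-1/2})$ |
| $D_n(R-R_*)+(R-R_*)D_n$ | $O_P(n^{-1/2}\alpha/\delta^2)=O_P(n^{-1/2})$ |
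| $R^{1/2}F_n+F_n'R^{1/2}$ | $O_P(\log n/(n\delta))=o_P(\eta)$ |
| $\Delta'\Delta/n-\alpha I_p$ | $O_P(\eta^2)$ |
| $\alpha R_*$ | $O(\alpha)$ |

Lemma C.1 thus applies with $\rho=O_P(\eta)$. By (2.1), in Frobenius norm,
$$R(\hat\theta_n^{\rm PLE})-R(\theta_n)=\Pi_{R_*}(D_nR_*+R_*D_n)+O_P(n^{-1/2})+o_P(\eta).\tag{C.1}$$
The right side is $O_P(\eta)$, and $\dot R$ is a fixed injective linear map. □

**Proof of Proposition 4.2.** Let $\Psi_R$ be the orthogonal projection on $\mathcal L\oplus\mathcal D_R$, followed by $N_R$. It is the identity on $\mathcal L$, vanishes on $\mathcal D_R$ and is continuous in $R$. Since $|N_RX|\le(1+p)|X|$, (2.1) gives $|\Psi_RX|\le C\|X\|_R$ with $C$ depending only on $p$. The $\dot R_m^*$ span the orthocomplement of $\mathcal D_R$ in $\mathcal L\oplus\mathcal D_R$, have Gram matrix $I^*$, and satisfy $N_R\dot R_m^*=\dot R_m$. Hence
$$\Psi_RX=\dot R\,(I^*)^{-1}\big(\langle\dot R_m^*,X\rangle_R\big)_{m=1}^k.\tag{C.2}$$

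Put $R=R(\theta_n)$, $\tilde R=R(\tilde\theta_n)$ and $\gamma=n^{-1/3}$. By Lemma 2.2, $\tilde R=(1-\gamma)R+\gamma I_p+O_P(n^{-1/2})$. So $|\tilde R-R|=O_P(\gamma)$, and $\tilde R\ge(R+\gamma I_p)/2$ with probability tending to one.

As $\tilde R\in\mathcal D_{\tilde R}$ and $R-\tilde R\in\mathcal L$, we have $\Psi_{\tilde R}R=R-\tilde R$. By (4.1) and (C.2),
$$\dot R(\hat\theta_n^{\rm OSE}-\theta_n)=\Psi_{\tilde R}(\hat R_n-R)=\Psi_{\tilde R}(\Sigma_n-R+Y_n),$$
where $Y_n=\hat R_n-\Sigma_n-D_n\tilde R-\tilde RD_n$. By (2.4), $|Y_n|=O_P(\gamma n^{-1/2})$. Therefore
$$\|\Sigma_n-R+Y_n\|_{\tilde R}\le2\|\Sigma_n-R\|_R+2|Y_n|/\gamma=O_P(n^{-1/2}),$$
which proves the uniform rate.

For fixed $\theta$, the same identity gives $\dot R(\hat\theta_n^{\rm OSE}-\theta)=\Psi_R\Sigma_n+o_P(n^{-1/2})$. By (C.2), the estimator is asymptotically linear with the efficient influence function. □

## Appendix D: Proofs for Section 5

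Put $t_j=j-(p+1)/2$, $x_j=\cos(\omega t_j)$ and $y_j=\sin(\omega t_j)$. Then $T(\omega)=xx'+yy'$ and $x'y=0$. In this appendix, a dot denotes differentiation with respect to $\omega$.

### D.1. The Toeplitz model

Fix $\omega\in(0,\pi)$ and write $T=T(\omega)$. Let $Q$ be the orthogonal projection on the kernel of $T$. The space $\mathcal L$ consists of the symmetric Toeplitz matrices with zero diagonal. Note that $\dot T\in\mathcal L$ and $Q\dot TQ=0$.

**Lemma D.1.** *Let $p\ge4$ and $B\in\mathcal L$.*

(a) *If $QBQ=0$, then $B$ is a multiple of $\dot T$.*

(b) *There is a constant $C=C(p,\omega)$ such that $|B|\le C|Q(B+DT)|$ for all diagonal $D$.*

**Proof.** (a) Define a linear functional on cosine polynomials of degree at most $p-1$ by $\phi(\cos h\nu)=B_{1,1+h}$. For real $a$, we have $a'Ba=\phi(|\sum_ja_je^{ij\nu}|^2)$. The kernel of $T$ consists of the coefficient vectors of the real polynomials $(1-2z\cos\omega+z^2)g(z)$ with $\deg g\le p-3$. So $\phi$ annihilates $(\cos\nu-\cos\omega)^2|g(e^{i\nu})|^2$.

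Taking $g=1$ and $g=1+z^h$, the functions $|g(e^{i\nu})|^2$ span the cosine polynomials of degree at most $p-3$. Thus $\phi$ vanishes on every cosine polynomial in its domain with a double zero at $\omega$. It is therefore a combination of evaluation and differentiation at $\omega$, that is, $B=\beta_0T+\beta\dot T$. The zero diagonal forces $\beta_0=0$.

(b) By finite dimensionality, it suffices to show that $Q(B+DT)=0$ implies $B=0$. Multiplying on the right by $Q$ and using (a) gives $B=\beta\dot T$. Then
$$Q(\beta\dot x+Dx)x'+Q(\beta\dot y+Dy)y'=0.$$
As $x$ and $y$ are linearly independent, $v=x+iy$ satisfies $Q(\beta\dot v+Dv)=0$. Hence $i\beta t_j+D_{jj}=\gamma_1+\gamma_2e^{-2i\omega t_j}$ for complex constants $\gamma_1,\gamma_2$.

Take imaginary parts and first differences. For some $\gamma_3$, this gives $\beta=\operatorname{Im}(\gamma_3e^{-2i\omega t_j})$ for $j=1,2,3$. Three consecutive values $b_j$ of such a sinusoid satisfy $b_1-2b_2\cos2\omega+b_3=0$. So $\beta(1-\cos2\omega)=0$, and $\beta=0$. □

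**Proof of Theorem 5.1.** Write $R=R(\theta^\varepsilon)$. Then $R^{-1}=Q/\varepsilon+S_\varepsilon$, where $S_\varepsilon\ge0$ converges to the Moore–Penrose inverse $T^+$. Since $R^{-1}\ge Q/\varepsilon$ and $R^{-1}\ge I_p/p$,
$$|QX|^2\le2p\varepsilon\|X\|_R^2,\qquad|QXQ|^2\le2\varepsilon^2\|X\|_R^2.\tag{D.1}$$

*Part A: the information bound.* Let $X=B+DR+RD$ with $B\in\mathcal L$. As $\operatorname{dg}X=2D$, we have $|D|\le p\|X\|_R$. Moreover,
$$QX=Q\{B+(1-\varepsilon)DT\}+2\varepsilon QD.$$
Lemma D.1(b) and (D.1) give $|B|\le C\sqrt\varepsilon\|X\|_R$. By (2.2), $I^*(\theta^\varepsilon)^{-1}=O(\varepsilon)$.

*Part B: the variance of the PLE.* Fix $W$ in (A.2) and put
$$X_\varepsilon=R^{1/2}WR^{1/2}+D_\varepsilon R+RD_\varepsilon,\qquad Y_\varepsilon=\Pi_RX_\varepsilon,$$
where $D_\varepsilon=-\frac12\operatorname{dg}(R^{1/2}WR^{1/2})$. Then $D_\varepsilon\to D_0=-\frac12\operatorname{dg}(T^{1/2}WT^{1/2})$ and $QX_\varepsilon\to QD_0T$.

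By (2.1), $\|Y_\varepsilon\|_R\le\|X_\varepsilon\|_R=O(\varepsilon^{-1/2})$. By (D.1), $QY_\varepsilon$ is bounded and $QY_\varepsilon Q\to0$. Lemma D.1 shows that $Y_\varepsilon$ is bounded and that each limit point has the form $\beta\dot T$. Orthogonality and $Q\dot TQ=0$ give
$$0=\varepsilon\langle X_\varepsilon-Y_\varepsilon,\dot T\rangle_R=\operatorname{tr}\{Q(X_\varepsilon-Y_\varepsilon)S_\varepsilon\dot T\}+O(\varepsilon).$$
Passing to the limit identifies
$$\beta=\beta(W)=\frac{\operatorname{tr}(D_0\dot TQ)}{\operatorname{tr}(Q\dot TT^+\dot T)}.$$
The denominator is positive, because $Q\dot T(I_p-Q)=Q\dot T\ne0$ by Lemma D.1(b). So the linear maps $W\mapsto Y_\varepsilon$ converge, and
$$V_{hh}(\theta^\varepsilon)\to h^2\sin^2(h\omega)\operatorname{var}\beta(W).$$

*Part C: positivity.* Choose $W$ with $T^{1/2}WT^{1/2}=-2yy'$, so that $D_0=\operatorname{diag}(y_j^2)$. The numerator of $\beta$ becomes
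$$f(\omega)=\dot x'QD_0x+\dot y'QD_0y.$$
Since $Q=I_p-xx'/|x|^2-yy'/|y|^2$, the function $|x|^2|y|^2f$ extends to an entire function of $\omega$.

Let $\omega\downarrow0$. Then $Q\dot y=Q(\dot y-y/\omega)=O(\omega^2)$ and $D_0y=O(\omega^3)$. Also $\dot x_j=-\omega t_j^2+O(\omega^3)$ and $(D_0x)_j=\omega^2t_j^2+O(\omega^4)$. These last two vectors are even in $t_j$, hence orthogonal to $y$, while $x$ tends to the vector of ones. Therefore
$$\omega^{-3}f(\omega)\to-\sum_j\Big(t_j^2-p^{-1}\sum_lt_l^2\Big)^2<0.$$
So $f$ has finitely many zeros in $(0,\pi)$. Exclude these, and the zeros of $\sin(h\omega)$ for $1\le h<p$. All the limits in Part B are then positive, so the efficiencies are $O(\varepsilon)$ by Part A. Finally, (3.1) and $K(K(c))\le c\le p/\varepsilon$ bound them below by $\varepsilon/p$. □

### D.2. The banded Toeplitz model

**Proof of Theorem 5.2.**

*Part A: a singular matrix on the boundary.* Let $\omega_1=\pi/8$, $\omega_2=3\pi/8$ and $T_j=T(\omega_j)$. Put
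$$R_0=\tfrac12(T_1+T_2),\qquad A=T_1-T_2,\qquad B=\dot T(\omega_1)+\dot T(\omega_2).$$
Since $\cos4\omega_j=0$ and $\sin4\omega_1=-\sin4\omega_2$, the matrices $A$, $B$ and $I_5-R_0$ lie in $\mathcal L$. The correlations of $R_0$ at lags one to three are approximately $0.653$, $0$ and $-0.271$.

The four numbers $e^{\pm i\omega_j}$ are distinct. So the ranges of $T_1$ and $T_2$ intersect trivially, and $R_0$ has rank four. Its unit kernel vector $w$ is proportional to the coefficient vector of
$$(1-2z\cos\omega_1+z^2)(1-2z\cos\omega_2+z^2).$$
Both cosines are positive, so no entry of $w$ vanishes.

Put $b_j=\dot T(\omega_j)w$. This equals $x(\dot x'w)+y(\dot y'w)$ evaluated at $\omega_j$, so it lies in the range of $T_j$. It is nonzero, since $\omega_j$ is a simple zero of $\omega\mapsto\sum_lw_le^{i\omega t_l}$. Let $b=Bw=b_1+b_2$, let $M$ be the restriction of $R_0$ to $w^\perp$, and put $\beta=M^{-1}b$. The equation $R_0\beta=b_1+b_2$ forces $T_j\beta=2b_j$. Thus $A\beta=2(b_1-b_2)$ is not a multiple of $b$, and we can write
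$$A\beta=g+\gamma b,\qquad g\in w^\perp,\quad g\ne0,\quad g'M^{-1}b=0.\tag{D.2}$$

*Part B: the sequence.* Put $\tau=b'M^{-1}b+2$ and
$$R_s=R_0+sB+\tau s^2(I_5-R_0).$$
Relative to $\mathbb R^5=w^\perp\oplus\mathbb Rw$, write $[X;f;z]$ for the symmetric matrix with diagonal blocks $X$ and $z$ and off-diagonal column $f$. Identify $A$ with its restriction to $w^\perp$. The congruence $\Lambda_s[X;f;z]=[X;f/s;z/s^2]$ satisfies
$$\Lambda_sR_s\to H=[M;b;\tau]\qquad\text{as }s\downarrow0.$$
The Schur complement of $M$ in $H$ is $2$. Likewise, $\Lambda_s(R_s-s^2I_5)\to[M;b;\tau-1]$, which is positive definite. So $\lambda(R_s)\ge s^2$ for small $s$.

Let $\alpha=a_n/n$ and $s=s_n=(\lambda_n+\alpha)^{1/2}$. For large $n$, define $\theta_n$ by
$$R(\theta_n)=(1+\alpha)R_s-\alpha I_5.$$
This matrix lies in $I_5+\mathcal L$, converges to $R_0$, and has smallest eigenvalue greater than $\lambda_n$. In the proof of Theorem 4.1 we now have $R_*=R_s$ and $\delta\ge s$. Since $s\to0$, (C.1) gives
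$$\sqrt n\,s\,\{R(\hat\theta_n^{\rm PLE})-R(\theta_n)\}=L_s(\sqrt nD_n)+o_P(1),\tag{D.3}$$
where $L_s(D)=s\,\Pi_{R_s}(DR_s+R_sD)$.

*Part C: the limit of $L_s$.* As $s\downarrow0$,
$$\Lambda_sA=[A;0;0],\qquad\Lambda_s(sB)\to[0;b;0],\qquad\Lambda_s\{s^2(I_5-R_0)\}\to[0;0;1].$$
These limits are linearly independent. Hence $A$, $sB$ and $s^2(I_5-R_0)$ form a basis of $\mathcal L$.

Let $q$ be the Euclidean projection of $Dw$ on $w^\perp$. Block multiplication gives
$$\Lambda_s\{s(DR_s+R_sD)\}\to[0;Mq;2q'b].$$
By congruence invariance, the normal equations for $L_s(D)$ in this basis converge to a nonsingular system. So its coordinates converge to the minimizer $(\xi_1,\xi_2,\xi_3)$ of
$$\big\|[\xi_1A;\ \xi_2b-Mq;\ \xi_3-2q'b]\big\|_H^2.$$
In particular, $L_s(D)\to\xi_1(D)A$. Block diagonalization of $H$ shows that
$$\|[X;f;z]\|_H^2=\tfrac12\operatorname{tr}\{(M^{-1}X)^2\}+\tfrac12(f-X\beta)'M^{-1}(f-X\beta)+\tfrac18(z-2\beta'f+\beta'X\beta)^2.$$
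The choice of $\xi_3$ removes the last term. By (D.2), the vector in the middle term is $(\xi_2-\gamma\xi_1)b-\xi_1g-Mq$. Minimizing separately over $\xi_2-\gamma\xi_1$ and $\xi_1$, and using $g'q=g'Dw$, we obtain
$$\xi_1(D)=-\frac{g'Dw}{\operatorname{tr}\{(M^{-1}A)^2\}+g'M^{-1}g}.$$

*Part D: nondegeneracy.* The diagonal of $\sqrt nD_n$ converges in distribution to $N_5(0,\frac12R_0\circ R_0)$. So (D.3) converges to $\xi A$ with $\xi$ centered normal. The variance of $\xi$ is a positive multiple of $|R_0^{1/2}ER_0^{1/2}|^2$, where $E=\operatorname{diag}(g_jw_j)\ne0$.

If this variance were zero, the bilinear form of $E$ would vanish on $w^\perp$. Then $E=wz'+zw'$ for some $z\ne0$, so $E$ would have rank at most two and contain $w$ in its range. That is impossible, because $E$ is diagonal and $w$ has five nonzero entries.

Finally, $ns^2=n\lambda_n+\log\log n$, and the entry of $A$ at lag $h$ is $\cos(h\pi/8)-\cos(3h\pi/8)$. □
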